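\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,dsfont,geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rk}{Remark}[section]
\newcommand{\1}{\mathds{1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\hp}{\hat\pi}
\newcommand{\tav}{\hat t_{av}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\allowdisplaybreaks

\begin{document}
\title[A Hoeffding--Serfling inequality for diffusions]{A Hoeffding--Serfling inequality for one-dimensional diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

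\begin{abstract}
This note gives a diffusion analogue of Hoeffding's inequality for sampling without replacement. The population is the path on $[0,T]$, the sample is its segment on $[0,t]$, and the constant is the average hitting time of the diffusion fitted to the path. The bound holds conditionally on the occupation measure, whether or not the diffusion is ergodic, and does not involve the drift. It carries the finite population correction $1-t/T$, and both of its numerical constants are optimal. We also prove two maximal versions that allow unbounded functions, one of them normalized by the plug-in asymptotic variance and having the exact Kolmogorov exponent. The results are applied to occupation times of a Jacobi diffusion with unknown drift and to exponential functionals.
\end{abstract}
\maketitle

\section{Introduction and main results}

\citet{H63} bounds the mean of bounded observations in two situations: independent draws, and draws without replacement from a finite population. \citet{S74} sharpens the second bound. The mean of $n$ draws from $N$ numbers in $[0,1]$ exceeds the population mean by $\varepsilon$ with probability at most $\exp\{-2n\varepsilon^2/(1-\frac{n-1}{N})\}$; see also \citet{BM15}. It is the first bound that has been carried over to continuous-time Markov processes. \citet{CL19} prove it for uniformly ergodic diffusions, with a constant controlled by the average hitting time $t_{av}$. Later versions use the Poisson equation \citep{LL21} or the spectral gap \citep{LLZ24}, and there are uniform and Bernstein-type bounds \citep{AS21,Z26}. All of these need quantitative knowledge of the ergodicity of the process. Even the data-dependent inequality of \citet{J26} for Markov chains needs an a priori tail bound on regeneration times.

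We ask whether the second bound also has a counterpart for diffusions. Regard the path on $[0,T]$ as a population and its segment on $[0,t]$ as a sample. Given the occupation measure of the whole path, how far from it can the occupation measure of the segment be? We show that there is an inequality of the type of Choi and Li in which $t_{av}$ is replaced by a quantity computed from the path, and in which the assumption of ergodicity disappears.

Brownian motion conditioned on its occupation measure was first studied by \citet{A98} and \citet{WY98}; see \citet{LST21} and \citet{AHS23} for later work. From Warren and Yor we borrow the fact that ratios of local times are Jacobi processes in the space variable, and the death process in Lemma \ref{lem:cross} is the one behind Aldous's coalescent description. These papers construct and identify the conditioned process, and we are not aware of a Hoeffding-type inequality for it. The difficulty is that the Jacobi description applies at inverse local times, while we need a fixed time, or all times at once. We deal with this by an exact computation for pairs of levels and by chaining over levels.

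We now set up the notation. Let $X$ be a non-exploding diffusion on an interval $S$ with generator
$$\mathcal A=\mu(y)\frac{d}{dy}+\frac12\sigma^2(y)\frac{d^2}{dy^2},$$
where $\mu$ and $\sigma>0$ are continuous in the interior of $S$. Each endpoint is either inaccessible, and then not in $S$, or instantaneously reflecting. Under $\PP_x$ the process starts at an interior point $x$. Let $s(y)=\exp\{-\int^y2\mu/\sigma^2\}$ and $m=2/(\sigma^2s)$ be the scale and speed densities, and let $\tau_y$ be the hitting time of $y$. Suppose for a moment that $X$ is ergodic, with stationary density $\pi(y)$ and distribution function $F$. Its average hitting time is then
$$t_{av}:=\iint\EE_a[\tau_b]\,\pi(da)\pi(db)=\int_S\frac{2F(y)(1-F(y))}{\sigma^2(y)\pi(y)}\,dy,$$
see \citet{P19}, and $t_{av}<\infty$ is the criterion for uniform ergodicity used by \citet{CL19}. In terms of the deviation kernel $Q^\sharp$, the asymptotic variance of the time average of $f$ is
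$$v(f):=2\pi(fQ^\sharp f)=\int_S\frac{4\Cov_\pi(f,\1_{(-\infty,y]})^2}{\sigma^2(y)\pi(y)}\,dy .$$

For an arbitrary $X$, let $\hp_t(A):=\frac1t\int_0^t\1_A(X_s)\,ds$ be the occupation measure. Fix $T>0$, let $R$ be the range of the path on $[0,T]$, and write $\hp_T(y)$ and $\hat F$ for the density and the distribution function of $\hp_T$. Define
$$\tav:=\int_R\frac{2\hat F(y)(1-\hat F(y))}{\sigma^2(y)\hp_T(y)}\,dy,\qquad
\hat v(f):=\int_R\frac{4\Cov_{\hp_T}(f,\1_{(-\infty,y]})^2}{\sigma^2(y)\hp_T(y)}\,dy .$$
These are the average hitting time and the asymptotic variance of the diffusion with coefficient $\sigma$ and stationary law $\hp_T$. Since $T\sigma^2(y)\hp_T(y)$ is the semimartingale local time, both can be computed from the path alone. We shall condition on $\G_T:=\sigma(\hp_T,X_T)$.

\begin{proposition}[The empirical average hitting time]\label{prop:tav}
For every $X$ and $T$ we have $0<\tav<\infty$ almost surely. If $X$ is ergodic with $t_{av}<\infty$ and $f$ is bounded, then $\tav\to t_{av}$ and $\hat v(f)\to v(f)$ in probability as $T\to\infty$.
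\end{proposition}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $X$ be any diffusion as above. For $0<t<T$ and $\varepsilon>0$, almost surely,
$$\PP_x\left(\sup_{A}|\hp_t(A)-\hp_T(A)|\geq\varepsilon\;\middle|\;\G_T\right)\leq e\cdot\exp\left\{-\frac{t\varepsilon^2}{(1-t/T)\,\tav}\right\},$$
where the supremum is over all Borel sets.
\end{theorem}

The next two results hold for all $t$ at once. Put
$$\Delta_t(f):=\int_0^tf(X_s)\,ds-\frac tT\int_0^Tf(X_s)\,ds .$$

\begin{theorem}\label{thm:max}
Let $X$ be any diffusion as above. For $T,r>0$, almost surely,
$$\PP_x\left(\sup_{t\leq T}\ \sup_{f:\,\Var_{\hp_T}(f)\leq1}|\Delta_t(f)|\geq r\;\middle|\;\G_T\right)\leq 2e\cdot\exp\left\{-\frac{r^2}{T\,\tav}\right\}.$$
\end{theorem}

\begin{theorem}\label{thm:var}
Let $X$ be any diffusion as above, and let $f$ be measurable and bounded on compact subsets of $S$. For $T>0$ and $z\geq0$, almost surely,
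$$\PP_x\left(\sup_{t\leq T}|\Delta_t(f)|>(z+8)\sqrt{T\,\hat v(f)}\;\middle|\;\G_T\right)\leq e^{-2z^2}.$$
\end{theorem}

\begin{proposition}[Optimality]\label{prop:opt}
The exponents in Theorems \ref{thm:main} and \ref{thm:max} cannot be multiplied by a constant larger than $1$, whatever the constant prefactor. In Theorem \ref{thm:main} this is so for each fixed value of $t/T$. The prefactor $e$ in Theorem \ref{thm:main} cannot be lowered. For every ergodic $X$ with $t_{av}<\infty$ and every bounded $f$ with $v(f)>0$, the bound in Theorem \ref{thm:var} cannot be replaced by $Ce^{-cz^2}$ with $c>2$.
\end{proposition}

We do not claim that $2e$ in Theorem \ref{thm:max} or $8$ in Theorem \ref{thm:var} is best possible.

\begin{rk}[On the infinite population limit]
The theorems compare the path with itself and not with $\pi$, which need not exist. If $t_{av}<\infty$, we may let $T\to\infty$ in Theorem \ref{thm:main} and obtain in particular $\PP_x(\hp_t(A)-\pi(A)\geq\varepsilon)\leq e^{1-t\varepsilon^2/t_{av}}$. The exponent in \citet[Corollary 1.1]{CL19} is asymptotic to $2t\varepsilon^2/(4t_{av}+1)^2$, which is smaller by a factor of at least $8$.
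\end{rk}

\begin{rk}[On unbounded functions and small sets]
\citet{CL19} point out that their bound requires $f$ to be bounded and does not see the size of $A$. Without replacement, neither restriction is present. Theorems \ref{thm:max} and \ref{thm:var} have purely Gaussian tails, with no Bernstein correction involving $\sup|f|$. For $f=\1_A$, the scale in Theorem \ref{thm:max} is $\sqrt{\hp_T(A)(1-\hp_T(A))}$.
\end{rk}

We illustrate the results on the two examples of \citet{CL19}. The first is the Jacobi process on the unit interval, a model for exchange rates in a target zone, with generator
\begin{equation}\label{eq:jac}
\kappa(\gamma-y)\frac{d}{dy}+\frac{\sigma_0^2}{2}y(1-y)\frac{d^2}{dy^2},\qquad\kappa>0,\quad0<\gamma<1.
\end{equation}
Their bound uses $t_{av}=\frac{2}{\sigma_0^2}\sum_{i\geq1}\frac{1}{i(i-1+2\kappa/\sigma_0^2)}$, so it requires $\kappa$, which no finite record determines. The next bound gives a finite-sample test of time homogeneity that uses neither $\kappa$ nor $\gamma$. It remains valid if the linear form of the drift is wrong.

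\begin{corollary}\label{cor:jac}
Let $X$ have generator \eqref{eq:jac} and let $0<\alpha<1$. With probability at least $1-\alpha$, for all Borel sets $A$,
$$\left|\frac2T\int_0^{T/2}\1_A(X_s)\,ds-\frac2T\int_{T/2}^T\1_A(X_s)\,ds\right|\leq2\sqrt{\frac{\tav\log(e/\alpha)}{T}} .$$
\end{corollary}

The second example concerns exponential functionals when $\sigma=1$. It covers the process of \citet{KS99} with drift $-\rho\tan y$, and equally the Ornstein--Uhlenbeck process and Brownian motion with drift, which are not uniformly ergodic.

\begin{corollary}\label{cor:exp}
Let $\sigma=1$ and $0<\alpha<1$. With probability at least $1-\alpha$, for all $t\leq T$ and all $u\in\mathbb R$,
$$\left|\int_0^te^{uX_s}ds-\frac tT\int_0^Te^{uX_s}ds\right|^2\leq\tav\log\frac{2e}{\alpha}\int_0^Te^{2uX_s}ds .$$
\end{corollary}

Section \ref{sec:proofs} proves these statements in the order in which they appear.

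\section{Proof of the main results}\label{sec:proofs}

Let $\ell_t^y$ be the jointly continuous local time with respect to the speed measure, so that $T\hp_T(y)=\ell_T^ym(y)$. Almost surely $\ell_T$ is positive on the interior of $R$, and this interior contains $x$ and $X_T$. For $X_T$ this follows from reversibility, since the law of $X_{T/2}$ is absolutely continuous. On the interior of $R$ we put
$$Z_t(y):=\frac{\ell_t^y}{\ell_T^y}\in[0,1],\qquad\delta(dy):=\frac{s(y)\,dy}{\ell_T^y},\qquad\delta_{ab}:=\delta([a,b]).$$
Then
\begin{equation}\label{eq:pairs}
\int Z_t\,d\hp_T=\frac tT,\qquad\frac{\tav}{T}=\int\hat F(1-\hat F)\,d\delta=\iint_{a<b}\delta_{ab}\,\hp_T(da)\hp_T(db).
\end{equation}
In any statement about a fixed $T$ we may assume that both endpoints are reflecting. Indeed, a reflecting barrier placed near an inaccessible endpoint does not change the law of the path on the event that $R$ avoids the barrier. These events belong to $\G_T$ and exhaust the probability space.

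\subsection{Proof of Proposition \ref{prop:tav}}
By the last observation we may assume $t_{av}<\infty$ in both assertions. Let $\bar m(y)$ be the speed measure of $S\cap(y,\infty)$, so that $t_{av}=\int F\bar m s\,dy$. We claim that for $y>x$,
\begin{equation}\label{eq:mecke}
\EE_x\left[\frac{T(1-\hat F(y))}{\ell_T^y};\ \ell_T^y>0,\ X_T<y\right]\leq\bar m(y).
\end{equation}
On this event the numerator is the total duration of the completed excursions above $y$. By the Markov property at $\tau_y$ we may start at $y$, with some horizon $T'\leq T$. Insert an extra excursion of duration $h$ at local time $v$. Up to a null set, it is completed by time $T'$ exactly when $h<T'$ and $v<\ell^y_{T'-h}$, and the local time at $T'$ then becomes $\ell^y_{T'-h}$. The reciprocal of the new local time thus has integral at most $1$ over these $v$. By the Mecke formula for the Poisson process of excursions, the left side of \eqref{eq:mecke} is at most the integral of the duration of upward excursions under It\^o's measure. This equals $\bar m(y)$.

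Let $a<x<b$ be interior points. By \eqref{eq:mecke}, the contribution of $\{y>b\}$ to $\tav$, restricted to the event $\{X_T<b\}$, has expectation at most $\int_{y>b}\bar ms\,dy$. This is finite, and tends to $0$ as $b$ tends to the right endpoint. The same holds to the left of $a$. Almost surely there are rational $a,b$ with $x,X_T\in(a,b)$ and $\ell_T>0$ on $[a,b]$. Hence $\tav<\infty$, and positivity is clear.

As $T\to\infty$, the laws of $X_T$ converge to $\pi$, and $\hp_T(y)\to\pi(y)$ uniformly on $[a,b]$ \citep{vZ03}. With the tail estimate above and the ergodic theorem, this gives $\tav\to t_{av}$. The same argument applies to $\hat v(f)$, because
\begin{equation}\label{eq:cov}
|\Cov_{\hp_T}(f,\1_{(-\infty,y]})|\leq2\sup_R|f|\cdot\hat F(y)(1-\hat F(y)).
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}
We first randomize the horizon. Let $\MM:=\int_0^\infty\PP_x((X_t)_{t\leq T}\in\cdot)\,dT$, a measure on paths of finite duration $T$, and let $\G:=\sigma(\ell_T,X_T)$. The duration $T=\int\ell^y_Tm(y)dy$ is $\G$-measurable, so conditional laws given $\G$ are well defined. Below, $\PP(\cdot\mid\G)$ and $\EE[\cdot\mid\G]$ refer to $\MM$.

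Each of the three theorems will follow from bounds of the form $\EE[g(\Xi_T)\mid\G]\leq c$. Here $g\geq0$ is nondecreasing and lower semicontinuous, and $\Xi_T$ is one of
\begin{equation}\label{eq:stats}
\frac{uT\sup_A|\hp_{uT}(A)-\hp_T(A)|^2}{(1-u)\tav},\qquad\frac{T\sup_{t\leq T}\Var_{\hp_T}(Z_t)}{\tav},\qquad\frac{\sup_{t\leq T}|\Delta_t(f)|}{\sqrt{T\hat v(f)}},
\end{equation}
with $u\in(0,1)$ fixed and $0/0:=0$. Such a bound passes to every fixed $T$. Indeed, for $T'$ slightly larger than $T$, the function $\ell_{T'}$ differs from $\ell_T$ only on a compact subset of the interior of $R$. By dominated convergence and \eqref{eq:cov}, $\tav$ and $\hat v(f)$ are almost surely right-continuous at $T$, and so $\Xi_T\leq\liminf_{T'\downarrow T}\Xi_{T'}$. Let $\Psi_T\geq0$ be a bounded continuous function of $(\ell_T,X_T)$. Fatou's lemma gives
$$\EE_x[\Psi_Tg(\Xi_T)]\leq\liminf_{h\downarrow0}\frac1h\int_T^{T+h}\EE_x[\Psi_{T'}g(\Xi_{T'})]\,dT'\leq c\,\EE_x[\Psi_T],$$
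whence $\EE_x[g(\Xi_T)\mid\G_T]\leq c$. From now on we work under $\MM$.

Fix a level $a$. On $\{\ell_T^a>0\}$ the path consists of an initial piece up to $\tau_a$, the completed excursions from $a$, and a final piece after the last visit to $a$. The \emph{label} of an excursion is the value of $Z_t(a)$ during it. The following lemma is the observation of \citet{WY98}, with the two end pieces added.

\begin{lemma}\label{lem:WY}
Given $\G$, the end pieces and the unlabelled excursions, the labels are independent and uniform on $[0,1]$. Let $\zeta(y)$ be the fraction of $\ell_T^y$ contributed by the excursions with label at most $w\in[0,1]$, with or without the initial piece. Given $\G$, and as a function of $\rho=\delta_{ay}$ for $y\geq a$,
\begin{equation}\label{eq:WF}
d\zeta=\sqrt{2\zeta(1-\zeta)}\,dB_\rho+(\vartheta_0-\vartheta\zeta)\,d\rho,\qquad\zeta_0=w .
\end{equation}
Here $B$ is a Brownian motion and $\vartheta=\1_{y<x}+\1_{y<X_T}$, while $\vartheta_0=\1_{y<x}$ if the initial piece is included and $\vartheta_0=0$ otherwise. The mirror statement holds for $y\leq a$, and the two sides are conditionally independent.
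\end{lemma}

\begin{proof}
We may take $X$ in natural scale, so that it is a time-changed Brownian motion. We use two classical facts, see \citet[Sections XII.4 and XI.1--2]{RY99}.

The first is the last-exit decomposition. Under $\MM$, given $X_T=z$ and $\ell_T^a=v$, the three parts of the path are independent. The excursions form It\^o's Poisson process on $[0,v]$. The initial piece and the reversed final piece are copies of $X$, started from $x$ and $z$ respectively and stopped at $\tau_a$. This proves the assertions about the labels and about the two sides.

The second is the pair of Ray--Knight theorems, together with the additivity of squared Bessel processes. Given $z$ and $v$, the local times $Y_1=\zeta\ell_T$ and $Y_2=\ell_T-Y_1$ solve, for $y\geq a$,
$$dY_1=\sqrt{2Y_1}\,d\beta_1+\vartheta_0\,dy,\qquad dY_2=\sqrt{2Y_2}\,d\beta_2+(\vartheta-\vartheta_0)\,dy,$$
with independent Brownian motions $\beta_1,\beta_2$. The formulas $d\beta=\sqrt{1-\zeta}\,d\beta_1-\sqrt\zeta\,d\beta_2$ and $d\beta'=\sqrt\zeta\,d\beta_1+\sqrt{1-\zeta}\,d\beta_2$, with $\zeta:=0$ where $\ell_T=0$, also define independent Brownian motions. By It\^o's formula, up to the first zero of $\ell_T$,
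$$d\ell_T=\sqrt{2\ell_T}\,d\beta'+\vartheta\,dy,\qquad d\zeta=\sqrt{\frac{2\zeta(1-\zeta)}{\ell_T}}\,d\beta+\frac{\vartheta_0-\vartheta\zeta}{\ell_T}\,dy .$$
By pathwise uniqueness $(\ell^y_T)_{y\geq a}$ is a function of $\beta'$. Hence $\beta$ is still a Brownian motion given $\G$, and a time change gives \eqref{eq:WF}.
\end{proof}

\begin{lemma}\label{lem:cross}
Let $a<b$, and let $n$ be the number of completed excursions from $a$ that reach $b$. On $\{\ell_T^a\ell_T^b>0\}$, for $w\in[0,1]$,
$$\int_w^1\EE[(1-w')^n\mid\G]\,dw'\leq\delta_{ab}\,e^{-w/\delta_{ab}} .$$
\end{lemma}

\begin{proof}
Since the labels are uniform, $\EE[(1-w)^n\mid\G]$ is the probability that the solution of \eqref{eq:WF} with $\vartheta_0=0$ vanishes at $\rho=\delta_{ab}$. By the comparison theorem, this probability can only increase if we set $\vartheta\equiv2$. In that case the moments $c_j(\rho)=\EE(1-\zeta_\rho)^{j-1}$ satisfy $c_j'=j(j-1)(c_{j-1}-c_j)$. Thus for every $k\geq1$,
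$$\PP(\zeta_\rho=0)\leq c_k(\rho)=\EE(1-w)^{K_\rho-1},$$
where $K$ starts at $k$ and jumps from $j$ to $j-1$ at rate $j(j-1)$. This is the usual duality with Kingman's coalescent. It remains to bound $\psi(w,\rho):=\EE[(1-w)^{K_\rho}/K_\rho]$.

Let $\mathcal L:=w(1-w)\partial_w^2-\partial_w$. It maps $(1-w)^j/j$ to $(1-w)^{j-1}(1+(j-1)w)$. The generator of $K$ gives the same result when $j\geq2$, and gives $0$ when $j=1$. So $\partial_\rho\psi\leq\mathcal L\psi$. The function $\bar\psi:=(\rho+\frac1k)\exp\{-w/(\rho+\frac1k)\}$ satisfies $\partial_\rho\bar\psi\geq\mathcal L\bar\psi$. Clearly $\psi\leq\bar\psi$ when $\rho=0$ and when $w=1$. This also holds when $w=0$, since there $\partial_\rho\psi\leq\mathcal L\psi=1$. The weak maximum principle gives $\psi\leq\bar\psi$ everywhere, and we let $k\to\infty$.
\end{proof}

Next we describe the curve traced by $(Z_t(a),Z_t(b))$. Let $p,q\geq0$ be integers with $q\in\{p-1,p\}$. Let $U_1<\dots<U_p$ and $V_1<\dots<V_q$ be the order statistics of two independent uniform samples from $[0,1]$, and put $U_0=V_0=0$ and $U_{p+1}=V_{q+1}=1$. The \emph{$(p,q)$-staircase} is the polygonal line
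$$(0,0)\to(U_1,0)\to(U_1,V_1)\to(U_2,V_1)\to\dots\to(1,1).$$

\begin{lemma}\label{lem:trace}
On $\{\ell_T^a\ell_T^b>0\}$, given $\G$, the level among $a,b$ that is visited first, and the number of crossings between them, the curve $\{(Z_t(a),Z_t(b)):t\leq T\}$ is a $(p,q)$-staircase, up to an exchange of the coordinates. Moreover $p\geq n$.
\end{lemma}

\begin{proof}
Work in natural scale. After it first hits $\{a,b\}$, the path makes alternating sojourns, each lasting from an arrival at one level until the next hit of the other, or until $T$. Fix the first level. Suppose that there are $p+1$ sojourns at it and $q+1$ at the other. Then $q\in\{p-1,p\}$ and $n\in\{p,q\}$.

The local time gained in a completed sojourn is exponential with mean $b-a$. By the compensation formula, the gain $h$ in the last sojourn has under $\MM$ a density proportional to $e^{-h/(b-a)}$ as well. So the joint density of the gains depends only on the two sums $\ell_T^a$ and $\ell_T^b$. Given the gains, the completed excursions from one level that avoid the other form Poisson processes on $[0,\ell_T^a]$ and $[0,\ell_T^b]$. The piece before the first hit, the crossings and the last unfinished excursion are independent of these processes and of the gains. Hence the conditional law of $(\ell_T,X_T)$ also depends only on the two sums. Given $\G$, the two vectors of normalized gains are therefore independent and uniform on their simplices.
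\end{proof}

The sharp constants come from an exact count of upcrossings, whose outcome does not depend on $u$.

\begin{lemma}\label{lem:hyp}
Fix $u\in(0,1)$, and let $W$ be the maximum over the $(p,q)$-staircase of
$$\phi(\alpha,\beta):=\frac{[(\alpha-u)(u-\beta)]_+}{u(1-u)}\in[0,1].$$
Then $\PP(W>w)\leq(1-w)^p$ for almost every $w\in(0,1)$.
\end{lemma}

\begin{proof}
The function $\phi$ vanishes at the origin and is monotone along each segment. Let $N(w)$ be the number of segments along which it rises from a value at most $w$ to a value above $w$. Then $\PP(W>w)\leq\EE N(w)$, and we show that $\EE N(w)=(1-w)^p$ almost everywhere. A bounded function on $[0,1]$ is determined by its moments, so it suffices to prove that
\begin{equation}\label{eq:mom}
\EE\Sigma_k=\binom{p+k}{k}^{-1}\quad(k\geq1),\qquad\text{where }\Sigma_k:=\int_0^1kw^{k-1}N(w)\,dw .
\end{equation}
Note that $\Sigma_k$ is the sum of the positive increments of $\phi^k$ along the segments.

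Let $I$ and $J$ be the numbers of sample points $U_i$ and $V_j$ in $(0,u)$. Suppose first that $d:=J-I\geq0$. Then $\phi$ rises only along the horizontal segments at heights $V_I,\dots,V_J$, and
$$\Sigma_k=\sum_{i=0}^d(A_{i+1}^k-A_i^k)\,B_{d+1-i}^k,\qquad A_i:=\frac{(U_{I+i}-u)_+}{1-u},\quad B_i:=\frac{u-V_{J+1-i}}{u}.$$
Given $I$ and $J$, the $A_i$ and the $B_i$ are the order statistics of independent uniform samples of sizes $p-I$ and $J$. In a sample of size $l$, the $i$th order statistic has $k$th moment $\binom{i+k-1}{k}/\binom{l+k}{k}$, also for $i=0$ and $i=l+1$. Since $\sum_{i=0}^d\binom{i+k-1}{k-1}\binom{d-i+k}{k}=\binom{d+2k}{2k}$, we obtain
\begin{equation}\label{eq:case1}
\EE[\Sigma_k\mid I,J]=\binom{d+2k}{2k}\binom{p-I+k}{k}^{-1}\binom{J+k}{k}^{-1}.
\end{equation}
If instead $d:=I-J-1\geq0$, then $\phi$ rises only along the vertical segments at $U_{J+1},\dots,U_I$, and in the same way
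\begin{equation}\label{eq:case2}
\EE[\Sigma_k\mid I,J]=\binom{d+2k}{2k}\binom{q-J+k}{k}^{-1}\binom{I+k}{k}^{-1}.
\end{equation}

The binomial weights $b_l(i):=\binom liu^i(1-u)^{l-i}$ satisfy
$$\frac{b_l(i)}{\binom{l-i+k}{k}}=\frac{b_{l+k}(i)}{\binom{l+k}{k}(1-u)^k},\qquad\frac{b_l(i)}{\binom{i+k}{k}}=\frac{b_{l+k}(i+k)}{\binom{l+k}{k}u^k}.$$
Substitute $(I',J')=(I,J+k)$ in \eqref{eq:case1} and $(I',J')=(I+k,J)$ in \eqref{eq:case2}, and put $H=J'-I'$. Among the pairs with $0\leq I'\leq p+k$ and $0\leq J'\leq q+k$, the first case gives exactly those with $H\geq k$, and the second those with $H<-k$. In both cases $\binom{d+2k}{2k}$ is the value of the polynomial $\binom{H+k}{2k}$, which vanishes for $-k\leq H<k$. Therefore
\begin{equation}\label{eq:sum}
\EE\Sigma_k=\frac{\EE\binom{H+k}{2k}}{\binom{p+k}{k}\binom{q+k}{k}(u(1-u))^k},
\end{equation}
where now $I'\sim\mathrm{Bin}(p+k,u)$ and $J'\sim\mathrm{Bin}(q+k,u)$ are independent. The numerator is the coefficient of $z^{2k}$ in
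$$\EE(1+z)^{H+k}=(1+z)^k\Big(1-\frac{uz}{1+z}\Big)^{p-q}\Big(1+\frac{u(1-u)z^2}{1+z}\Big)^{q+k}.$$
Expand the last factor by the binomial theorem. The term of index $j<k$ gives a polynomial of degree at most $k+j<2k$, and the terms with $j>k$ are $O(z^{2k+2})$. Only $j=k$ contributes, and it gives $\binom{q+k}{k}(u(1-u))^k$. So \eqref{eq:sum} is \eqref{eq:mom}.
\end{proof}

We can now prove the theorem. Let $t=uT$, and let $W_{ab}$ be the maximum of $\phi$ along the curve of Lemma \ref{lem:trace}. Note that $\phi$ is symmetric in its arguments. Lemmas \ref{lem:cross}--\ref{lem:hyp} give
\begin{equation}\label{eq:pairbound}
\EE[(W_{ab}-z\delta_{ab})_+\mid\G]\leq\delta_{ab}\,e^{-z},\qquad z\geq0 .
\end{equation}
The density of $\hp_t$ with respect to $\hp_T$ is $Z_t/u$, so
$$u\sup_A|\hp_t(A)-\hp_T(A)|=\int(Z_t-u)_+\,d\hp_T=\int(u-Z_t)_+\,d\hp_T .$$
Multiplying the two integrals, we get
\begin{align*}
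\frac{u}{1-u}\sup_A|\hp_t(A)-\hp_T(A)|^2&=\iint_{a<b}\phi(Z_t(a),Z_t(b))\,\hp_T(da)\hp_T(db)\\
&\leq\iint_{a<b}W_{ab}\,\hp_T(da)\hp_T(db).
\end{align*}
The positive part of an integral is at most the integral of the positive part. By \eqref{eq:pairs} and \eqref{eq:pairbound}, the first statistic in \eqref{eq:stats} therefore satisfies
$$\EE[(\Xi_T-z)_+\mid\G]\leq e^{-z},\qquad z\geq0,$$
and the same holds for each fixed $T$. Since $\1_{\{\Xi_T\geq z\}}\leq(\Xi_T-(z-1))_+$, we conclude that $\PP_x(\Xi_T\geq z\mid\G_T)\leq e^{1-z}$ for $z\geq1$, and this is trivial for $z<1$. As $\tav$ is $\G_T$-measurable, we may take $z=t\varepsilon^2/((1-u)\tav)$.

\subsection{Proof of Theorem \ref{thm:max}}
Let $D$ be the maximum of $|\alpha-\beta|$ over the $(p,q)$-staircase. We claim that
\begin{equation}\label{eq:KS}
\PP(D>r)\leq2(1-r^2)^p,\qquad0<r<1.
\end{equation}
The proof uses the switching of paths familiar from \citet{KM59}. Let $N_1,N_2$ be the counting functions of independent uniform samples of sizes $n_1,n_2$, and let $i\in\{0,1\}$ with $i\leq n_2$. Let $E$ be the event that $N_2(h)\geq N_1(h+r)+i$ for some $h\in[0,1-r]$. Almost surely equality holds at the first such point $h_0$. Shift the first sample by $-r$, and then exchange the points of the two samples that lie to the right of $h_0$. This produces $n_2-i$ points in $[-r,1]$ and $n_1+i$ points in $[0,1-r]$. The map is injective, since $h_0$ can be read off from the image, and it preserves Lebesgue measure on unordered configurations. Hence
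$$\PP(E)\leq n_1!\,n_2!\,\frac{(1+r)^{n_2-i}}{(n_2-i)!}\,\frac{(1-r)^{n_1+i}}{(n_1+i)!}.$$
If $D>r$, then for some $j$ either $U_{j+1}-V_j>r$ or $V_j-U_j>r$. The first event implies $E$ with $(n_1,n_2,i)=(p,q,0)$, so its probability is at most $(1+r)^q(1-r)^p$. The second requires $p\geq1$ and implies $E$ with $(n_1,n_2,i)=(q,p,1)$, so its probability is at most $\frac{p}{q+1}(1+r)^{p-1}(1-r)^{q+1}$. Both bounds are at most $(1-r^2)^p$, which proves \eqref{eq:KS}.

Let $D_{ab}:=\sup_t|Z_t(a)-Z_t(b)|$. By \eqref{eq:KS} and Lemmas \ref{lem:cross} and \ref{lem:trace}, we have $\EE[(D_{ab}^2-z\delta_{ab})_+\mid\G]\leq2\delta_{ab}e^{-z}$. Also
$$\sup_{t\leq T}\Var_{\hp_T}(Z_t)\leq\iint_{a<b}D_{ab}^2\,\hp_T(da)\hp_T(db).$$
As before, the second statistic in \eqref{eq:stats} satisfies $\PP_x(\Xi_T\geq z\mid\G_T)\leq2e^{1-z}$. Finally $\Delta_t(f)=T\Cov_{\hp_T}(f,Z_t)$, so the double supremum in the theorem equals $\sqrt{T\tav\Xi_T}$.

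\subsection{Proof of Theorem \ref{thm:var}}
All probabilities in this subsection are conditional on $\G$, and Lemma \ref{lem:WY} is used only for rational $a$ and $w$. Put
$$G(y):=T\Cov_{\hp_T}(f,\1_{(-\infty,y]}),\qquad\nu:=2G^2\delta .$$
Then $G$ is absolutely continuous and vanishes at the ends of $R$. Moreover $\nu(R)=T\hat v(f)$, which is finite by \eqref{eq:cov}, and $\Delta_t(f)=\int_RZ_t\,dG$. For an interval $I=[y_1,y_2]\subseteq R$ and a rational $a\in I$ interior to $R$, define
$$\Delta_t^I:=\int_IZ_t\,dG-G(y_2)Z_t(y_2)+G(y_1)Z_t(y_1),\qquad M(I,a):=\sup_{t\leq T,\ X_t=a}|\Delta_t^I| .$$
Boundary terms at the ends of $R$ are zero, so $\Delta^R_t=\Delta_t(f)$.

\begin{lemma}\label{lem:root}
For $z\geq0$ we have $\PP\big(M(I,a)>(z+4)\sqrt{\nu(I)}\big)\leq e^{-2z^2}$.
\end{lemma}

\begin{proof}
If $\nu(I)=0$ then $\Delta^I\equiv0$, so we may scale $G$ to have $\nu(I)=1$. Let $Y_w$ be the value of $\Delta^I$ after the initial piece and the excursions from $a$ with label at most $w$. Then $M(I,a)=\sup_w|Y_w|$. Integration by parts gives $Y_w=-\int_IG\,d\zeta$, where $\zeta$ is the process of Lemma \ref{lem:WY} with the initial piece included, and each side of $a$ is treated as an It\^o integral running away from $a$. We first show that
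\begin{equation}\label{eq:mgf}
\EE e^{\lambda Y_w}\leq e^{|\lambda|+\lambda^2/8},\qquad\lambda\in\mathbb R .
\end{equation}

Write $\zeta=\bar\zeta+\xi$, where the mean $\bar\zeta$ solves $\bar\zeta'=\vartheta_0-\vartheta\bar\zeta$. Counting both sides of $a$, the set $\{\vartheta\geq1\}$ splits into at most two intervals on which $\vartheta_0$ and $\vartheta$ are constant. On each of them $|\bar\zeta'|$ starts at a value at most $1$ and decays exponentially at rate $\vartheta$. Elsewhere $\bar\zeta'=0$. So $\int(\bar\zeta')^2d\rho\leq1$, and $|\EE Y_w|\leq1$ by the Cauchy--Schwarz inequality.

On each side, $d\xi=d\mathcal M-\vartheta\xi\,d\rho$ and $\xi_0=0$, where $\mathcal M$ is a martingale with $d\langle\mathcal M\rangle\leq\frac12d\rho$. For $h\in L^2(d\rho)$ let $\mathcal Kh:=\eta'$, where $\eta'=h-\vartheta\eta$ and $\eta(0)=0$. The function $\vartheta$ is a sum of indicators of intervals starting at $0$, so $\int\vartheta(\eta^2)'\geq0$ and
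$$\int h^2=\int(\eta')^2+\int\vartheta^2\eta^2+\int\vartheta(\eta^2)'\geq\int(\eta')^2 .$$
Thus $\mathcal K$ is a contraction. By the stochastic Fubini theorem, $\int G\1_I\,d\xi=\int\mathcal K^*(G\1_I)\,d\mathcal M$. The quadratic variation of this integral is at most $\frac12\int G^2\1_I\,d\delta$, taken over the side in question. The two sides are independent and these bounds add up to $\frac14$. This proves \eqref{eq:mgf}.

Let $k=\lceil2z+3\rceil$, cut $[0,\frac12]$ into $k$ equal windows, and let $[w_0,w_1]$ be one of them. Let $\mathcal H_w$ be generated by the end pieces, the unlabelled excursions, and those labels that are at most $w$. Since the labels are independent and uniform, for $w\in[w_0,w_1]$,
$$\EE[Y_{w_1}\mid\mathcal H_w]=(1-\epsilon)Y_w+\epsilon Y_1,\qquad\epsilon=\frac{w_1-w}{1-w}\leq\frac1k .$$
By Doob's inequality and \eqref{eq:mgf} with $\lambda=\pm4z$, this martingale leaves $[-z-1,z+1]$ with probability at most $2e^{-2z^2}$. The same bound holds for $Y_1$. Outside these events, $|Y_w|\leq(z+1)\frac{k+1}{k-1}\leq z+2$ on the window. On $[\frac12,1]$ we reverse the labels and use $Y_0$ in place of $Y_1$. Altogether
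$$\PP(M(I,a)>z+2)\leq4(k+1)e^{-2z^2}\leq(8z+20)e^{-2z^2}.$$
Now replace $z$ by $z+2$ and use $(8z+36)e^{-8z-8}\leq1$.
\end{proof}

We pass to all times by chaining. We may assume $\nu(R)=1$. Let $\nu'$ be the sum of $\nu$ and the uniform law on $R$. Starting from $\{R\}$, cut each interval at a rational point close to its $\nu'$-median. This gives nested partitions $\mathcal P_j$ of $R$ into $2^j$ intervals $I$ with $\nu'(I)<4\cdot2^{-j}$. Let $\Gamma_j$ be the set of the $2^j-1$ cut points, and let $M_j$ be the supremum of $|\Delta_t(f)|$ over $t=0$ and the visits to $\Gamma_j$. The set $\bigcup_j\Gamma_j$ is dense in $R$ and the path is nowhere constant. Hence $M_j$ increases to $\sup_{t\leq T}|\Delta_t(f)|$.

Suppose that $X_t\in\Gamma_{j+1}\setminus\Gamma_j$ lies in $I\in\mathcal P_j$. Let $t'$ be the last visit to $\Gamma_j$ before $t$, or $0$ if there is none. During $(t',t]$ the path stays in $I$ and avoids $\Gamma_j$, so $\Delta_t(f)-\Delta_{t'}(f)=\Delta^I_t-\Delta^I_{t'}$. Therefore
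$$M_{j+1}\leq M_j+2\max\{M(I,a):I\in\mathcal P_j,\ a\in I\cap\Gamma_{j+1}\},$$
where the maximum is over at most $3\cdot2^j$ pairs.

Let $J$ be the least integer with $2^{J/2}\geq14(z+10)$. Apply Lemma \ref{lem:root} with $z+3$ in place of $z$ to the pairs $(R,a)$, $a\in\Gamma_J$. For each $i\geq0$, apply it with $z+3+i$ to the pairs of generation $j=J+i$. The total exceptional probability is at most
$$2^Je^{-2(z+3)^2}+\sum_{i\geq0}3\cdot2^{J+i}e^{-2(z+3+i)^2}\leq5\cdot392(z+10)^2e^{-2(z+3)^2}\leq e^{-2z^2}.$$
Outside the exceptional event,
$$\sup_{t\leq T}|\Delta_t(f)|\leq z+7+4\sum_{i\geq0}(z+7+i)2^{-(J+i)/2}\leq z+7+14(z+10)2^{-J/2}\leq z+8 .$$
This is the required bound for the third statistic in \eqref{eq:stats}, with $g=\1_{(z+8,\infty)}$.

\subsection{Proof of Proposition \ref{prop:opt}}
An improved conditional bound would give the same improvement for the unconditional tail of the corresponding statistic in \eqref{eq:stats}. Let $t_{av}<\infty$ and let $f$ be bounded. By the functional central limit theorem \citep{B82}, $(T^{-1/2}\Delta_{uT}(f))_{0\leq u\leq1}$ converges in law to $\sqrt{v(f)}\,\mathbb B$ as $T\to\infty$, where $\mathbb B$ is a standard Brownian bridge. Recall that $\PP(\sup|\mathbb B|>z)\geq e^{-2z^2}$. Together with Proposition \ref{prop:tav}, this proves the assertion about Theorem \ref{thm:var}.

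Next take \eqref{eq:jac} with $\gamma=\frac12$ and $\sigma_0=1$, and let $f(y)=y$. Then $f-\frac12$ is an eigenfunction of $-\mathcal A$ with eigenvalue $\kappa$, and
$$\Var_\pi(f)=\frac1{4(1+2\kappa)},\qquad v(f)=\frac{2\Var_\pi(f)}{\kappa},\qquad t_{av}\leq\frac{1+2\kappa}{\kappa}.$$
Testing against this $f$ bounds the first two statistics in \eqref{eq:stats} from below. The lower bounds converge in law to variables that are at least
$$\frac{\mathbb B_u^2}{2u(1-u)(1+2\kappa)^2}\qquad\text{and}\qquad\frac{2\sup\mathbb B^2}{1+2\kappa}.$$
Their tails decay at the exponential rates $(1+2\kappa)^2$ and $1+2\kappa$, which tend to $1$ as $\kappa\to0$.

For the prefactor, let $X$ be Brownian motion with drift $-\kappa$, reflected in $[0,1]$. Then $1-F(y)\leq\pi(y)/(2\kappa)$, so $t_{av}\leq1/\kappa$. Take a small $\eta>0$, $x=1-\eta$ and $t=(1-2\eta)/\kappa$. As $\kappa\to\infty$, the path stays in $A=[\eta/2,1]$ up to time $t$ with probability tending to $1$, while $\pi(A)\to0$. Letting $T\to\infty$ and then $\kappa\to\infty$, the first statistic, with $u=t/T$, exceeds $1-3\eta$ with probability tending to $1$. A tail bound $Ce^{-z}$ therefore forces $C\geq e^{1-3\eta}$ for every small $\eta$.

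\subsection{Proof of Corollaries \ref{cor:jac} and \ref{cor:exp}}
The difference in Corollary \ref{cor:jac} equals $2(\hp_{T/2}(A)-\hp_T(A))$, so Theorem \ref{thm:main} with $t=T/2$ gives the bound. For Corollary \ref{cor:exp}, use Theorem \ref{thm:max} with the $\G_T$-measurable threshold $r^2=T\tav\log(2e/\alpha)$, and note that $T\Var_{\hp_T}(f)\leq\int_0^Tf(X_s)^2ds$.

\end{document}
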